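# A minimax generative model built from linear, one-step denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the deterministic diffusion sampler generates when every step uses its own linear denoiser, fitted by least squares to finitely many noisy copies of each data point. In the limit of many steps the output is Gaussian, and its covariance is given by an explicit nonlinear function of the sample covariance. For Gaussian data and one noise draw per point, the matrix logarithm of the generated covariance is exactly the minimum variance unbiased estimator of the logarithm of the true covariance. We then compute the worst-case Kullback-Leibler divergence over all Gaussian distributions, up to an additive constant. It increases with the number of noise draws. Finally, we show that guiding the one-draw denoiser away from the infinite-draw denoiser, with weight exactly two, is minimax among all generative models up to an additive constant.

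## 1 Introduction

Diffusion models [2, 3] generate samples by applying denoisers at a sequence of decreasing noise levels. Halder [1] isolated a single step of this process and studied it with a linear denoiser. His training set contains *one* noisy copy of each of the $n$ data points. Analyses of the full linear sampler instead average the loss exactly over the noise, which amounts to infinitely many copies. The sampler then returns the sample covariance [4, 5, 6].

We ask what is generated if Halder's denoiser is used at every step, and whether anything is lost by drawing the noise only once. At a single noise level this denoiser is poor: in dimension $d$, its mean squared error is about $n/(n-d)$ times the optimum [7]. However, its fluctuations average out along the sampling path, and its mean corrects the finite-sample bias of the model.

### 1.1 Our contributions

1. For an arbitrary dataset, we give a formula for the generated covariance with relative error $O(1/n)$, uniformly in the spectrum of the data. A number of steps polylogarithmic in the dimension and the condition number reaches this covariance to any fixed accuracy.
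2. For data from $\mathcal N(\mu,\Sigma)$ and one noise draw, we show that the generated covariance satisfies $\langle\log\Sigma_G\rangle=\log\Sigma$ exactly at finite $n$ and $d$.
3. We compute the worst-case Kullback-Leibler (KL) divergence for every number of draws and every guidance weight. When $d$ is proportional to $n$ it is of order $d$, and our error is $O(1)$. One draw with guidance weight two attains the lower bound valid for all estimators.

### 1.2 Related works

The probability flow of a Gaussian score is solved in [4]. For the noise-averaged linear model, Merger and Goldt [5] compute the KL divergence, and Wang, Zavatone-Veth and Pehlevan [6] show that finite data shrink the samples too far towards the mean. Generated covariances in the lazy regime are found in [8].

Finitely many noise draws have been studied through the loss at a fixed noise level. Ghane, Akhtiamov and Hassibi [7] treat the linear denoiser, and [9, 10] treat random features. Such losses control the generated distribution through the integrated score error [11]. For the one-draw linear denoiser that integral diverges at small noise, so our results cannot be obtained this way.

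Guidance was introduced in [12, 13]. Karras et al. [14] guide a model with a less trained version of itself. In our case the optimal guide is the more heavily trained model.

The minimax value in our problem is classical, and it is attained by estimators based on sequential regression [15, 16, 17]. For bounded spectra, nonlinear shrinkage [18, 19] is asymptotically optimal among rotation equivariant covariance estimators. Stochastic interpolants are used for covariance shrinkage in [20]. What is new here is that a standard diffusion sampler attains the minimax value, with a universal guidance weight and no assumption on the spectrum. Exact bias correction is known for $\log\det\Sigma$ [21], and approximate correction is known for smooth matrix functions [22]. We are not aware of an earlier exact correction for the matrix $\log\Sigma$.

## 2 A generative model based on many linear denoisers

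Let $Y_1,\dots,Y_n\in\mathbb R^d$ have mean $\hat Y$ and sample covariance
$$\hat\Sigma=\frac1{n-1}\sum_{k=1}^n(Y_k-\hat Y)(Y_k-\hat Y)^T,$$
with eigenvalues $\ell_1\ge\dots\ge\ell_d>0$. Throughout we assume
$$\alpha=\frac d{n-1}\le\alpha_0<1,\qquad n\ge d+100 .$$

At noise level $v$, form $r$ noisy copies $Y_k+\sqrt v\,Z_{k,l}$ of each point, with independent $Z_{k,l}\sim\mathcal N(0,I_d)$. Regressing the clean points on the noisy ones, with an intercept, gives
$$D_{v,r}(y)=\hat Y+\hat\theta_v\,(y-\hat Y-\sqrt v\,\hat Z),$$
where $\hat Z$ is the mean of the noise vectors. For $r=1$ this is the denoiser of [1] after rescaling its input. Diffusion time $T$ and noise scale $\lambda$ there correspond to $v=\lambda(e^{2T}-1)$.

Infinitely many draws give the empirical Wiener filter, up to an immaterial factor $1-1/n$ in $\hat\Sigma$:
$$D_{v,\infty}(y)=\hat Y+\hat\Sigma(\hat\Sigma+v)^{-1}(y-\hat Y).$$
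We combine the two with a guidance weight $\omega\in\mathbb R$:
$$D_v=\omega D_{v,r}+(1-\omega)D_{v,\infty}.$$
Thus $\omega=1$ is the unguided $r$-draw model, and $\omega=0$ is the usual linear diffusion model.

To generate a sample, we run the DDIM iteration [3] on the levels $v_j=v_0(1-h)^{2j}$:
$$y_0\sim\mathcal N(\hat Y,v_0I_d),\qquad y_{j+1}=(1-h)\,y_j+h\,D_{v_j}(y_j),\qquad 0\le j<s. \tag{2.1}$$
All levels use the same data, and each level uses independent training noise. Given the trained denoisers, $y_s$ is Gaussian, and we write its law as $\mathcal N(\mu_s,\Sigma_s)$.

We use $\mathbb E$ for the average over the training noise and $\langle\cdot\rangle$ for the average over the data. Unmarked matrix norms are operator norms. The constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha_0$ and $\omega$. Define
$$x(\kappa)=\frac{\operatorname{Tr}\hat\Sigma(\hat\Sigma+\kappa)^{-1}}{n-1},\qquad w(x)=\Big(1-\frac xr\Big)^{\omega},\qquad \pi_\ell(d\kappa)=\frac{\ell\,d\kappa}{(\ell+\kappa)^2}.$$
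The function $x$ counts the degrees of freedom of ridge regression per sample, and it decreases from $\alpha$ to $0$. Each $\pi_\ell$ is a probability measure on $(0,\infty)$.

**Theorem 1.** *Fix any dataset as above. The formula*
$$\log\Sigma_G=\log\hat\Sigma+\omega\int_0^\infty\Big(\mathbb E\hat\theta_v-\hat\Sigma(\hat\Sigma+v)^{-1}\Big)\frac{dv}v \tag{2.2}$$
*defines a positive definite matrix with the following properties.*

*(a) It has the eigenvectors of $\hat\Sigma$, with eigenvalues $F(\ell_i)\,e^{O(1/n)}$, where*
$$F(\ell)=\ell\,\exp\Big(-\int\log w(x(\kappa))\,\pi_\ell(d\kappa)\Big). \tag{2.3}$$

*(b) If $\delta=h\sqrt{s\log(2d)}+\ell_1/v_0+v_s/\ell_d$ is at most $c$, then*
$$\mathbb E\big\|\Sigma_G^{-1/2}\Sigma_s\Sigma_G^{-1/2}-I\big\|+\mathbb E\big|\Sigma_G^{-1/2}(\mu_s-\hat Y)\big|\le C\delta .$$

*Proof.* See Appendix B. ∎

We call $\rho_G=\mathcal N(\hat Y,\Sigma_G)$ the generated distribution. With $v_0=\ell_1/\eta$ and $v_s=\eta\ell_d$, the sampler reaches it to accuracy $O(\eta)$ once
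$$s\ge\eta^{-2}\log(2d)\,\log^2\frac{\ell_1}{\eta^2\ell_d}.$$
For $\omega>0$, formula (2.3) enlarges every sample eigenvalue, and it enlarges the small ones by the largest factor.

### Effect of a single noise draw

From now on the data are independent samples from $\rho=\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive definite.

**Theorem 2.** *For $r=1$ and $\omega=1$,*
$$\langle\log\Sigma_G\rangle=\log\Sigma .$$
*Each entry of $\log\Sigma_G$ is the minimum variance unbiased estimator of the corresponding entry of $\log\Sigma$. In particular, the expected entropy of $\rho_G$ equals the entropy of $\rho$.*

*Proof.* With one draw, the training pairs are independent and jointly Gaussian. The regression is therefore correctly specified, and least squares is unbiased:
$$\langle\mathbb E\hat\theta_v\rangle=\Sigma(\Sigma+v)^{-1}.$$
Since $\log\ell=\int_0^\infty\big(\frac\ell{\ell+v}-\frac1{1+v}\big)\frac{dv}v$, equation (2.2) reads
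$$\log\Sigma_G=\int_0^\infty\Big(\mathbb E\hat\theta_v-\frac I{1+v}\Big)\frac{dv}v .$$
By (B.4) below, the integral of the norm of the integrand is at most $\sum_i(|\log\ell_i|+C)$, which has a finite second moment. Fubini's theorem gives the identity, and its trace gives the statement on entropy. Finally, $\Sigma_G$ is a function of the complete sufficient statistic $(\hat Y,\hat\Sigma)$, so the Lehmann-Scheffé theorem gives minimum variance. ∎

### Effect of more draws and of guidance

We measure the error by $\mathrm{KL}(\rho\|\rho_G)$, the excess negative log-likelihood on new data. Let $\varphi(t)=t-1-\log t$, which is nonnegative and vanishes only at $t=1$.

**Theorem 3.** *Let*
$$K_*=\frac n2\big[\alpha+(1-\alpha)\log(1-\alpha)\big],\qquad K(r,\omega)=K_*+\frac n2\int_0^\alpha\varphi\left(\frac{(1-x/r)^\omega}{(1-x)^2}\right)dx .$$

*(a) For every $r$ and $\omega$,*
$$\sup_{\mu,\Sigma}\ \langle\mathrm{KL}(\rho\|\rho_G)\rangle=K(r,\omega)+O(1).$$

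*(b) Every rule that maps the $n$ samples to a distribution $\hat\rho$, possibly randomized and not necessarily Gaussian, satisfies*
$$\sup_{\mu,\Sigma}\ \langle\mathrm{KL}(\rho\|\hat\rho)\rangle\ge K_*-C .$$

*(c) Fix $r$ and $\omega\ne0$, and suppose that $\alpha$ is bounded away from zero and $\Sigma$ has bounded condition number. Then $\langle\mathrm{KL}(\rho\|\rho_G)\rangle\le K(r,\omega)-c'd+C$, where $c'>0$ depends only on $r,\omega,\alpha_0$ and these two bounds.*

*Proof.* See Appendix C. ∎

**Lemma 4.** *The model with $r=1$ and $\omega=2$ is minimax up to $O(1)$. At fixed $\alpha$, every other fixed pair $(r,\omega)$ exceeds the minimax value by an amount of order $d$.*

*Proof.* The integral in $K(r,\omega)$ vanishes exactly when $\omega\log(1-x/r)=2\log(1-x)$ on $[0,\alpha]$. The first two Taylor coefficients give $\omega/r=\omega/r^2=2$. ∎

**Lemma 5.** *Without guidance, the worst-case value $K(r,1)$ is strictly increasing in $r$.*

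*Proof.* For $x>0$, the argument of $\varphi$ exceeds one and increases with $r$. ∎

**Lemma 6.** *For every $\rho$, the unguided one-draw model is at least as good, up to $O(1)$, as $\mathcal N(\hat Y,b\hat\Sigma)$ with the best constant $b$. Under the assumptions of Theorem 3(c), it is better by an amount of order $d$.*

*Proof.* We have $\langle\operatorname{Tr}\Sigma\hat\Sigma^{-1}\rangle=d(n-1)/(n-d-2)$. By (C.1) and (C.2), the expected divergence of $\mathcal N(\hat Y,b\hat\Sigma)$ does not depend on $\rho$. Its minimum over $b$ is $\frac n2[-\log(1-\alpha)-\alpha]+O(1)=K(1,1)+O(1)$. ∎

The three main cases are as follows.

| Model | $2K/n$ | $K/d$ at $\alpha=0.5$ | $K/d$ at $\alpha=0.9$ |
|---|---|---|---|
| Infinitely many draws | $\frac\alpha{1-\alpha}-2\alpha-(1-\alpha)\log(1-\alpha)$ | 0.35 | 4.13 |
| One draw | $-\log(1-\alpha)-\alpha$ | 0.19 | 0.78 |
| One draw, $\omega=2$ | $\alpha+(1-\alpha)\log(1-\alpha)$ | 0.15 | 0.37 |

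Halder found that the error of the one-step model diverges as $\alpha\to1$. Here, taking $n\to\infty$ first, the usual linear model has a pole at $\alpha=1$ and the one-draw model has only a logarithmic divergence. For the guided model, $K/d$ stays below $1/2$.

The weight two has a familiar interpretation. In a regression that uses a fraction $x$ of the degrees of freedom, dividing the training error by $1-x$ estimates the noise variance. Dividing it by $(1-x)^2$ estimates the prediction error, as in generalized cross-validation [23]. By (2.3), the one-draw sampler applies the first correction to each eigenvalue, and the guided sampler applies the second.

## 3 Isotropic Gaussian data

For the sampling distribution considered in [1], the map $F$ has an elementary limit. We normalize the variance to one.

**Lemma 7.** *Let $\Sigma=I_d$ and $r=1$, and let $n\to\infty$ with $d/n\to\alpha\in(0,1)$. On the limiting spectrum $|\sqrt\ell-1|\le\sqrt\alpha$, in probability,*
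$$\log F(\ell)\to\Big(1-\frac\omega2\Big)\log\ell+\omega\,\frac{\ell-1+\alpha}{\ell+1-\alpha}\,\vartheta\cot\vartheta,\qquad\cos\vartheta=\frac{\ell+1-\alpha}{2\sqrt\ell},$$
*where $0\le\vartheta<\pi/2$ and $\vartheta\cot\vartheta=1$ at $\vartheta=0$.*

*Proof.* By the Marchenko-Pastur law, $x(\kappa)$ converges to the curve parametrized by $x=\alpha/(1+v)$ and $\kappa=v(1-x)$. Bounded convergence and the identity (B.5) give
$$\log\frac{F(\ell)}\ell\to\omega\int_0^\infty\Big(\frac1{\ell+v}-\frac{v+1-\alpha}{v^2+(\ell+1-\alpha)v+\ell}\Big)dv .$$
The integral equals $-\frac12\log\ell+\frac{\ell-1+\alpha}{2\sqrt\ell}\,\frac\vartheta{\sin\vartheta}$. ∎

At $\omega=2$ the term $\log\ell$ cancels. All limiting generated variances then lie in $[e^{-2},e^2]$ for every $\alpha<1$, although the smallest sample eigenvalue tends to zero as $\alpha\to1$.

Theorems 2 and 3 concern the many-step limit. If both errors in Theorem 1(b) are at most $\eta\le1/2$, the Gaussian formula for the KL divergence shows that it changes by $O\big(\eta(d+\mathrm{KL}(\rho\|\rho_G))\big)$. The divergence per dimension therefore carries over to the finite sampler in probability as $\delta\to0$. We do not claim convergence of its expectation, nor optimality for the reverse divergence $\mathrm{KL}(\rho_G\|\rho)$.

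Our proofs use a separate linear denoiser with independent training noise at each level. It remains open whether a similar correction occurs for kernel denoisers, or for networks that share parameters across noise levels.

## Appendix A. Shifted Gaussian matrices

Let $A$ be any $d\times m$ matrix with $d/m\le\alpha_0$ and $k=m-d\ge99$. Let $B$ have independent $\mathcal N(0,v/m)$ entries, and set
$$X=A+B,\qquad S=XX^T,\qquad X^+=X^TS^{-1},\qquad Q=I_m-X^+X,\qquad N=X^+X^{+T},$$
$$\gamma=\frac vm\operatorname{Tr}S^{-1},\qquad\Lambda=1+\frac{\|B\|^2}v+v\|S^{-1}\|,\qquad\epsilon=\frac km .$$
The matrix $Q$ is the projection onto the kernel of $X$, which has dimension $k$.

### Moment bound

Uniformly in $A$ and $v$,
$$\|\Lambda\|_{L^{p_0}}\le C,\qquad p_0=\lfloor k/4\rfloor\ge24. \tag{A.1}$$
For $\|B\|$ this is the standard Gaussian operator norm bound. For $S^{-1}$ we use the random direction argument of [24].

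Fix a unit vector $u$ and complete it to an orthonormal basis of $\mathbb R^d$. In this basis, $1/(u^TS^{-1}u)$ is the squared distance from the first row of $X$ to the span of the other rows. Given those rows, it is $v/m$ times a noncentral $\chi^2_{k+1}$ variable, which stochastically dominates a central one. With $p=p_0$,
$$\mathbb E(u^TS^{-1}u)^p\le\Big(\frac mv\Big)^p\prod_{j=1}^p\frac1{k+1-2j}\le\Big(\frac{2m}{vk}\Big)^p .$$
For $u$ uniform on the sphere,
$$\mathbb E_u(u^TS^{-1}u)^p\ge\|S^{-1}\|^p\,\mathbb E_uu_1^{2p},\qquad\mathbb E_uu_1^{2p}=\prod_{j=0}^{p-1}\frac{2j+1}{d+2j}\ge\Big(\frac p{em}\Big)^p .$$
Hence $v\|S^{-1}\|$ has $L^p$ norm at most $2em^2/(kp)\le C$, which proves (A.1).

### Integration by parts

We use Gaussian integration by parts and the Gaussian Poincaré inequality:
$$\mathbb E[B_{ai}f]=\frac vm\,\mathbb E\,\partial_{ai}f,\qquad\operatorname{Var}f\le\frac vm\,\mathbb E\|\nabla f\|_F^2 .$$
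For the functions below, both are justified by replacing $S^{-1}$ with $(S+\eta)^{-1}$ and letting $\eta\to0$. The bound (A.1) provides domination.

Differentiation gives
$$dX^+=Q\,dX^TS^{-1}-X^+dX\,X^+,\qquad dQ=-Q\,dX^TX^{+T}-X^+dX\,Q. \tag{A.2}$$
Using $QX^+=0$ and $\operatorname{Tr}Q=k$, we obtain
$$\sum_i\partial_{ai}Q_{ji}=-kX^+_{ja},\qquad\sum_a\partial_{aj}X^+_{ia}=Q_{ij}\operatorname{Tr}S^{-1}-N_{ij}.$$
Since $QA^T=-QB^T$, integration by parts yields
$$\mathbb E[Q]A^T=\epsilon v\,\mathbb EX^+,\qquad\mathbb E[X^+B]=\mathbb E[\gamma Q]-\frac vm\,\mathbb EN. \tag{A.3}$$
Finally, $\nabla\gamma=-\frac{2v}mS^{-2}X$, so
$$\operatorname{Var}\gamma\le\frac{4v^3}{m^3}\,\mathbb E\operatorname{Tr}S^{-3}\le\frac C{m^2}. \tag{A.4}$$

## Appendix B. Generated covariance from deterministic equivalence

This appendix proves Theorem 1. Equation (B.3) is a form of the information-plus-noise deterministic equivalent [25, 26]. We derive it because we need an error that is integrable over all noise levels and uniform in the data.

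### The mean denoiser

Put $m=nr-1$. Arrange the $nr$ clean training points as columns. Multiply on the right by an $nr\times m$ matrix whose orthonormal columns are orthogonal to the all-ones vector, and divide by $\sqrt m$. Call the result $A$.

The same operation turns the noise into the matrix $B$ of Appendix A, which is independent of $\hat Z$. Then
$$\hat\theta_v=AX^+=I-BX^+,\qquad AA^T=\nu\hat\Sigma,\qquad\nu=\frac{r(n-1)}{nr-1}\in\Big[1-\frac1n,1\Big].$$
In particular $\|\hat\theta_v\|\le\Lambda$.

By rotation invariance of $B$, we may take $A$ rectangular diagonal with entries $\sqrt{a_i}$, where $a_i=\nu\ell_i$. Changing the signs of row $i$ and column $i$ together preserves the law of $X$. Hence $\mathbb E\hat\theta_v$ is diagonal, with entries that we call $\theta_i$. Set $a_i=\theta_i=0$ for $d<i\le m$, and let $q_i=\mathbb EQ_{ii}$.

The diagonal entries of (A.3), together with $I-Q=X^+A+X^+B$, give
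$$\theta_i=\frac{a_iq_i}{\epsilon v},\qquad1-q_i=\theta_i+\mathbb E[\gamma Q_{ii}]-\frac vm\mathbb EN_{ii}.$$
Define $\bar\kappa=\epsilon v(1+\mathbb E\gamma)$ and $e_i=\frac vm\mathbb EN_{ii}-\operatorname{Cov}(\gamma,Q_{ii})$. Solving the two equations,
$$q_i=\frac{\epsilon v\,(1+e_i)}{a_i+\bar\kappa},\qquad\theta_i=\frac{a_i(1+e_i)}{a_i+\bar\kappa}. \tag{B.1}$$

We have $Q_{ii}\le1$ and $vN_{ii}\le\Lambda$. The identities $AQA^T=BQB^T$ and $ANA^T=\hat\theta_v\hat\theta_v^T$ also give $a_iQ_{ii}\le v\Lambda$ and $a_iN_{ii}\le\Lambda^2$. By (A.1), (A.4) and Cauchy-Schwarz,
$$|e_i|\le\frac Cm\,\frac v{a_i+v}. \tag{B.2}$$

To identify $\bar\kappa$, let
$$U(t)=\Big(\frac1m\sum_{i=1}^m\frac1{a_i+t}\Big)^{-1}=\frac t{1-\frac\nu r\,x(t/\nu)} .$$
This is an increasing bijection of $(0,\infty)$, and $U'\ge1$ by Cauchy-Schwarz. Put $\kappa(v)=U^{-1}(v)\in[\epsilon v,v]$.

Since $\sum_iq_i=\epsilon m$, equation (B.1) shows that $U(\bar\kappa)/v$ is a weighted average of the numbers $1+e_i$. Therefore $|\bar\kappa-\kappa(v)|\le Cv/m$. Using also $\bar\kappa\ge\epsilon v$, we conclude that
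$$\theta_i=\frac{a_i}{a_i+\kappa(v)}+O\Big(\frac1m\,\frac{a_iv}{(a_i+v)^2}\Big). \tag{B.3}$$
In particular, $\Delta_i(v)=\theta_i-\ell_i/(\ell_i+v)$ satisfies
$$|\Delta_i(v)|\le\frac{C\ell_iv}{(\ell_i+v)^2}, \tag{B.4}$$
so the integral (2.2) converges.

The conditions $\kappa(v)\le t\le v$ and $t\le v\le U(t)$ are equivalent. For $a>0$, Tonelli's theorem therefore gives
$$\int_0^\infty\Big(\frac a{a+\kappa(v)}-\frac a{a+v}\Big)\frac{dv}v=\int_0^\infty\frac{dv}v\int_{\kappa(v)}^v\pi_a(dt)=\int\log\frac{U(t)}t\,\pi_a(dt). \tag{B.5}$$
Take $a=a_i$ and substitute $t=\nu\kappa$. The right side becomes
$$-\int\log\Big(1-\frac{x(\kappa)}r\Big)\pi_{\ell_i}(d\kappa)+O(1/n).$$
The error in (B.3) integrates against $dv/v$ to $O(1/m)$. Replacing $a_i/(a_i+v)$ by $\ell_i/(\ell_i+v)$ changes the integral by $\log\nu=O(1/n)$. This proves Theorem 1(a).

### Finitely many steps

Write $\hat\theta_j$ and $\hat Z_j$ for the quantities at level $v_j$. The iteration (2.1) is
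$$y_{j+1}-\hat Y=G_j(y_j-\hat Y)-h\omega\sqrt{v_j}\,\hat\theta_j\hat Z_j,\qquad G_j=\bar G_j+h\omega(\hat\theta_j-\mathbb E\hat\theta_j),$$
where $\bar G_j$ is diagonal with entries $1-h\big[\frac{v_j}{\ell_i+v_j}-\omega\Delta_i(v_j)\big]$. These entries are positive when $\delta\le c$.

We first treat the mean product $P_j=\sqrt{v_0}\,\bar G_{j-1}\cdots\bar G_0$. Writing $B$ as $\sqrt v$ times a fixed Gaussian matrix, (A.2) gives
$$v\,\partial_v\hat\theta_v=-\tfrac12\big(BQB^TS^{-1}+\hat\theta_vBX^+\big).$$
This has norm at most $\Lambda^2$, so $|v\Delta_i'(v)|\le C$. Comparing each $2\log(\bar G_j)_{ii}$ with the integral over $[v_{j+1},v_j]$ therefore costs $O(h^2)$. Summing,
$$2\log(P_j)_{ii}=\log(\ell_i+v_j)-\log\Big(1+\frac{\ell_i}{v_0}\Big)+\omega\int_{v_j}^{v_0}\Delta_i(v)\frac{dv}v+O(h^2s).$$
By (B.4), the diagonal entries of $P_j$ are within constant factors of those of $(\hat\Sigma+v_j)^{1/2}$. Moreover,
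$$\|\Sigma_G^{-1/2}P_s-I\|\le C\delta. \tag{B.6}$$

Next let $J_j=P_j^{-1}\sqrt{v_0}\,G_{j-1}\cdots G_0$, so that $\Sigma_s=P_sJ_sJ_s^TP_s$. Then $J_0=I$ and
$$J_{j+1}=(I+h\Xi_j)J_j,\qquad\Xi_j=\omega P_{j+1}^{-1}(\hat\theta_j-\mathbb E\hat\theta_j)P_j .$$
The matrices $\Xi_j$ are independent and centered.

To bound them, put $M=(\hat\Sigma+v)^{1/2}$. Since $\|X^+A\|\le1+\|X^+B\|\le\Lambda$,
$$\|X^+M\|^2\le\nu^{-1}\|X^+A\|^2+v\|S^{-1}\|\le C\Lambda^2 .$$
It follows that $\|M^{-1}\hat\theta_vM\|\le1+v^{-1/2}\|B\|\,\|X^+M\|\le C\Lambda^2$. Thus $\|\Xi_j\|$ has $L^p$ norm at most $C$ for $p=\min(2+\log d,\,p_0/2)$. For this $p$ we also have $d^{1/p}\le C$.

Let $[\![H]\!]=\big(\mathbb E\operatorname{Tr}(H^TH)^{p/2}\big)^{1/p}$. We use the inequality of Ricard and Xu [27], in the way it is applied to matrix products in [28]: for $p\ge2$,
$$[\![H+H']\!]^2\le[\![H]\!]^2+(p-1)[\![H']\!]^2\qquad\text{whenever }\mathbb E[H'\mid H]=0 .$$
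By independence of $\Xi_j$ and $J_j$, it gives
$$[\![J_{j+1}-I]\!]^2\le[\![J_j-I]\!]^2+Cph^2\big([\![J_j-I]\!]^2+d^{2/p}\big).$$
Hence $\mathbb E\|J_s-I\|^2\le d^{2/p}(e^{Cph^2s}-1)\le C\delta^2$. Together with (B.6), this proves the covariance bound.

For the mean, $b_j=P_j^{-1}(\mu_j-\hat Y)$ satisfies $b_0=0$ and
$$b_{j+1}=b_j+h\Xi_jb_j+h\zeta_j,\qquad\zeta_j=-\omega\sqrt{v_j}\,P_{j+1}^{-1}\hat\theta_j\hat Z_j .$$
The three terms are orthogonal in $L^2$, and $\mathbb E|\zeta_j|^2\le Cd/(nr)\le C$. So $\mathbb E|b_{j+1}|^2\le(1+Ch^2)\mathbb E|b_j|^2+Ch^2$, and $\mathbb E|b_s|^2\le C\delta^2$. With (B.6), this proves Theorem 1(b). ∎

## Appendix C. Worst-case generalization error

This appendix proves Theorem 3. Here $m=n-1$. Write $\hat\Sigma=\Sigma^{1/2}W\Sigma^{1/2}$, where $W=BB^T$ and $B$ has independent $\mathcal N(0,1/m)$ entries. Appendix A applies with $A=0$ and $v=1$, so that $\Lambda=1+\|W\|+\|W^{-1}\|$.

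Since $\hat Y$ is independent of $\hat\Sigma$,
$$2\langle\mathrm{KL}(\rho\|\rho_G)\rangle=\Big(1+\frac1n\Big)\langle\operatorname{Tr}\Sigma\Sigma_G^{-1}\rangle-d+\langle\log\det W\rangle+\langle\log\det\Sigma_G\hat\Sigma^{-1}\rangle. \tag{C.1}$$
The same identity holds with any positive definite function of $\hat\Sigma$ in place of $\Sigma_G$.

### Determinant terms

Bartlett's decomposition and $\langle\log\chi_j^2\rangle=\log j+O(1/j)$ give
$$\langle\log\det W\rangle=\sum_{i=0}^{d-1}\Big\langle\log\frac{\chi^2_{m-i}}m\Big\rangle=m\int_0^\alpha\log(1-x)\,dx+O(1). \tag{C.2}$$
Next, observe that $\sum_i\pi_{\ell_i}(d\kappa)=-m\,x'(\kappa)\,d\kappa$. By Theorem 1(a), for every dataset,
$$\log\det\Sigma_G\hat\Sigma^{-1}=-m\int_0^\alpha\log w(x)\,dx+O(1). \tag{C.3}$$

### Two estimates uniform in the covariance

Let
$$t(\kappa)=\frac1m\operatorname{Tr}\Sigma(\hat\Sigma+\kappa)^{-1},\qquad e(\kappa)=t(\kappa)-\frac{x(\kappa)}{1-x(\kappa)}.$$
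For bounded spectra, it is known that $e(\kappa)\to0$ [18]. We need the following bounds for all $\Sigma$:
$$\sup_{\kappa\ge0}\|e(\kappa)\|_{L^2}\le\frac Cm,\qquad\int_0^\infty\|x'(\kappa)\|_{L^2}\,d\kappa\le C. \tag{C.4}$$

For the first bound, put $R=(W+\kappa\Sigma^{-1})^{-1}\preceq W^{-1}$. Then $t=\frac1m\operatorname{Tr}R$ and $x=\frac1m\operatorname{Tr}B^TRB$. Direct differentiation gives
$$\sum_{a,i}\partial_{ai}(RB)_{ai}=m\operatorname{Tr}R-\operatorname{Tr}R\,\operatorname{Tr}RW-\operatorname{Tr}R^2W .$$
Integration by parts then yields
$$\langle t(1-x)-x\rangle=m^{-2}\langle\operatorname{Tr}R^2W\rangle=O(1/m).$$

The gradients are $\nabla t=-\frac2mR^2B$ and $\nabla x=\frac2mRB(I-B^TRB)$. Since $\|R^{1/2}B\|\le1$, the gradient of $t(1-x)-x$ has Frobenius norm at most $C\Lambda^{3/2}/\sqrt m$. By the Poincaré inequality, its variance is at most $C/m^2$. Dividing by $1-x\ge1-\alpha_0$ proves the first bound.

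For the second bound, let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$. Since $\Lambda^{-1}\Sigma\preceq\hat\Sigma\preceq\Lambda\Sigma$,
$$\Lambda^{-1}\le\ell_i/\sigma_i\le\Lambda. \tag{C.5}$$
The derivative of $\log\frac\ell{(\ell+\kappa)^2}$ with respect to $\log\ell$ lies in $[-1,1]$. Hence
$$|x'(\kappa)|\le\frac\Lambda m\sum_i\frac{\sigma_i}{(\sigma_i+\kappa)^2}.$$
Each summand integrates to one, which completes the proof of (C.4).

### Trace term

Let $u_i$ be the unit eigenvectors of $\hat\Sigma$, and let $\xi_i=u_i^T\Sigma u_i$. Then $\sum_i\xi_i/\ell_i=\operatorname{Tr}W^{-1}$, which has expectation $O(d)$. Since $F(\ell)\ge c\ell$, the factors $1+1/n$ and $e^{O(1/n)}$ change the trace term of (C.1) by $O(1)$. It remains to evaluate $\sum_i\xi_i/F(\ell_i)$.

By Jensen's inequality, the numbers
$$g_i=\int w(x(\kappa))\,\pi_{\ell_i}(d\kappa)-\exp\int\log w(x(\kappa))\,\pi_{\ell_i}(d\kappa)$$
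are nonnegative. Put $\Gamma=\sum_ig_i\,\xi_i/\ell_i$. By (2.3),
$$\sum_i\frac{\xi_i}{F(\ell_i)}+\Gamma=\int_0^\infty w(x(\kappa))\sum_i\frac{\xi_i}{(\ell_i+\kappa)^2}\,d\kappa=-m\int_0^\infty w(x(\kappa))\,t'(\kappa)\,d\kappa .$$
Substitute $t=\frac x{1-x}+e$ and integrate the term containing $e'$ by parts, using $e(\infty)=0$. The right side becomes
$$m\int_0^\alpha\frac{w(x)}{(1-x)^2}\,dx+m\,w(\alpha)e(0)+m\int_0^\infty w'(x(\kappa))\,x'(\kappa)\,e(\kappa)\,d\kappa .$$
By (C.4) and Cauchy-Schwarz, the last two terms have expectation $O(1)$.

We now combine this with (C.1), (C.2) and (C.3). The integrands add up to
$$\frac w{(1-x)^2}-1+\log(1-x)-\log w=-\log(1-x)+\varphi\Big(\frac w{(1-x)^2}\Big).$$
Since $K_*=-\frac n2\int_0^\alpha\log(1-x)\,dx$, we obtain, uniformly in $\mu$ and $\Sigma$,
$$\langle\mathrm{KL}(\rho\|\rho_G)\rangle=K(r,\omega)-\tfrac12\langle\Gamma\rangle+O(1). \tag{C.6}$$

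*Proof of (a).* The upper bound follows from $\Gamma\ge0$. For the lower bound, take $\sigma_i=L^{-i}$ and let $L\to\infty$ with $n$, $d$ and $W$ fixed. By (C.5), $\ell_j/\ell_i\to0$ for $j>i$. Thus, for every $z>0$,
$$x(\ell_iz)\to\frac1m\Big(i-1+\frac1{1+z}\Big).$$
These limits lie in an interval of length $1/m$. Under $\pi_{\ell_i}$, the variable $z=\kappa/\ell_i$ has the fixed density $(1+z)^{-2}$. Therefore $\limsup_L g_i\le C/m$.

We have $\Gamma\le\operatorname{Tr}W^{-1}\max_ig_i$, and the $g_i$ are bounded. The reverse Fatou lemma gives $\limsup_L\langle\Gamma\rangle\le C$, and (C.6) proves (a).

*Proof of (c).* With probability at least $1/2$ we have $\Lambda\le C$. On this event $\xi_i/\ell_i\ge1/C$, and $\ell_1/\ell_d$ is bounded by (C.5). Each $\pi_{\ell_i}$ then gives mass bounded below to both of the sets
$$\{\kappa\le\ell_d/3\},\ \text{where }x\ge3\alpha/4,\qquad\{\kappa\ge3\ell_1\},\ \text{where }x\le\alpha/4 .$$
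So the variance of $\log w(x(\kappa))$ under $\pi_{\ell_i}$ is bounded below. The exponential is strongly convex on bounded intervals, so every $g_i$ is bounded below as well. Hence $\langle\Gamma\rangle\ge2c'd$, and (C.6) proves (c).

### Lower bound for all estimators

*Proof of (b).* We use the classical method of diffuse priors on regression coefficients; see [17]. Restrict to the Gaussian laws given coordinate by coordinate by
$$y^i=\beta_i^Ty^{<i}+z^i,$$
where the $z^i$ are independent standard normal variables. Give the coefficients independent priors $\beta_i\sim\mathcal N(0,\tau_iI_{i-1})$.

The worst-case risk is at least the Bayes risk, which is attained by the posterior predictive distribution. The likelihood factorizes over $i$, so the $\beta_i$ remain independent and Gaussian under the posterior. The predictive law of $y^i$ given $y^{<i}$ is therefore Gaussian with variance $1+H_i$, where
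$$H_i=(y^{<i})^T(S_i+\tau_i^{-1})^{-1}y^{<i},\qquad S_i=\sum_{k=1}^nY_k^{<i}(Y_k^{<i})^T .$$
The true and the predictive standardized residuals both have second moment one. The Bayes risk is thus $\frac12\sum_i\langle\log(1+H_i)\rangle$, where the average includes the prior and the new point $y$.

The law of $(y^{<i},S_i)$ depends only on $\tau_2,\dots,\tau_{i-1}$. Choose $\tau_2,\tau_3,\dots$ successively large. By monotone convergence, $\langle\log(1+H_i)\rangle$ can be made arbitrarily close to
$$\Big\langle\log\frac{\det\big(S_i+y^{<i}(y^{<i})^T\big)}{\det S_i}\Big\rangle=\langle\log\chi^2_{n+1}\rangle-\langle\log\chi^2_{n+2-i}\rangle=-\log\Big(1-\frac im\Big)+O(1/n).$$
The first equality is Bartlett's decomposition, applied conditionally on the coefficients. Summing over $i\le d$ and dividing by two gives $K_*+O(1)$. ∎

## References

[1] I. Halder. A solvable generative model with a linear, one-step denoiser. arXiv:2411.17807.

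[2] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[3] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[4] B. Wang, J. Vastola. The unreasonable effectiveness of Gaussian score approximation for diffusion models and its applications. TMLR, 2024.

[5] C. Merger, S. Goldt. Generalization dynamics of linear diffusion models. arXiv:2505.24769.

[6] B. Wang, J. Zavatone-Veth, C. Pehlevan. A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908.

[7] R. Ghane, D. Akhtiamov, B. Hassibi. Precise performance of linear denoisers in the proportional regime. arXiv:2603.18483.

[8] H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.

[9] A. J. George, R. Veiga, N. Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. arXiv:2502.00336.

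[10] R. Urfin, T. Bonnaire, G. Biroli, M. Mézard. Double descent and malign overfitting in diffusion models. arXiv:2609.26392.

[11] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[12] P. Dhariwal, A. Nichol. Diffusion models beat GANs on image synthesis. NeurIPS, 2021.

[13] J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.

[14] T. Karras, M. Aittala, T. Kynkäänniemi, J. Lehtinen, T. Aila, S. Laine. Guiding a diffusion model with a bad version of itself. NeurIPS, 2024.

[15] W. James, C. Stein. Estimation with quadratic loss. Fourth Berkeley Symposium, 1961.

[16] K. Krishnamoorthy, A. K. Gupta. Improved minimax estimation of a normal precision matrix. Canad. J. Statist., 1989.

[17] F. Liang, A. Barron. Exact minimax strategies for predictive density estimation, data compression, and model selection. IEEE Trans. Inform. Theory, 2004.

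[18] O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. Probab. Theory Related Fields, 2011.

[19] O. Ledoit, M. Wolf. Optimal estimation of a large-dimensional covariance matrix under Stein's loss. Bernoulli, 2018.

[20] M. Chalvidal, F. Coeurdoux, E. Vanden-Eijnden. Covariance shrinkage via stochastic interpolation. arXiv:2606.07382.

[21] T. T. Cai, T. Liang, H. H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. J. Multivariate Anal., 2015.

[22] V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. J. Eur. Math. Soc., 2021.

[23] G. Golub, M. Heath, G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. Technometrics, 1979.

[24] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.

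[25] R. B. Dozier, J. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. J. Multivariate Anal., 2007.

[26] W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. Ann. Appl. Probab., 2007.

[27] É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. Ann. Probab., 2016.

[28] D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. Found. Comput. Math., 2022.
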